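\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\LF}{L(\mathbb F_\infty)}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\Ric}{Ric}

\begin{document}

\title{A splitting theorem for positive Ricci curvature in free probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\delta$ be a closed real derivation from a separable tracial von Neumann algebra $M$ into a multiple of the coarse bimodule, with kernel $N$ and Laplacian $\Delta=\delta^*\delta$. Following Dabrowski and Diez, we define its Ricci curvature by $\delta\Delta=(\Delta\otimes1+1\otimes\Delta+\Ric)\delta$, and we assume that $\Ric$ is bounded. No generators, potential or coassociativity are assumed.

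We prove that if $\Ric\ge c>0$, then $N$ is freely complemented in $M*\LF$ by a copy of $\LF$. If moreover $M$ is a full $\mathrm{II}_1$ factor and $\delta$ is not approximately inner, then $M=N*\LF$. This characterizes the free group factor: it is the only non-amenable separable $\mathrm{II}_1$ factor with a derivation of bounded, uniformly positive Ricci curvature that has scalar kernel and is not approximately inner.

For $\Ric\ge0$, scalar kernel and compact resolvent, we prove an alternative of Cheeger--Gromoll type: $M*\LF\cong\LF$ unless $\delta$ has a ``line''. As a curved example, we show that the free sphere in $n\ge26$ coordinates has positive Ricci curvature.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Curvature and Structure in Classical Geometry}

Ricci curvature measures the failure of the gradient to commute with the Laplacian. A positive lower bound on it has two kinds of consequences. Some hold for every complete manifold satisfying the bound, such as the spectral gap of Lichnerowicz and the compactness theorem of Myers. Others identify the space, and these usually need a case of equality. Obata \cite{Ob} recognizes the round sphere from an extremal eigenfunction. Cheng and Zhou \cite{CZ} use one to split a Gaussian line off a weighted manifold. In non-negative curvature, the theorem of Cheeger and Gromoll produces a splitting from a geodesic line.

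We show that the free setting is much more rigid. There, positive curvature produces a splitting without any case of equality, and it determines the piece that splits off.

\subsection{Free Probability Background}

The usual way to identify a free group factor from analytic data is transport. Guionnet and Shlyakhtenko \cite{GS} treated small perturbations of the semicircular law. Dabrowski, Guionnet and Shlyakhtenko \cite{DGS} and Jekel \cite{Jek} treated classes of uniformly convex potentials, and Jekel also obtained free complementation. These methods need coordinates, together with a potential that can be evaluated on other tuples.

OpenAI \cite{OA} recently proved that the factors $L(\mathbb F_n)$, $2\le n\le\infty$, are all isomorphic. Shlyakhtenko \cite{Sh26a} recast the proof as an approximation property for automorphisms and derived new free complementation results. There is thus a single free group factor, and one would like to recognize it without choosing generators.

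Derivations into the coarse bimodule are a natural tool for this. They have mostly served to prove indecomposability results, as in the work of Peterson \cite{Pet} and of Dabrowski and Ioana \cite{DI}.

\subsection{Free Ricci Curvature}

Let $X=(X_1,\dots,X_n)$ have Lipschitz conjugate variables $\xi$. Dabrowski \cite{Dab14} showed that the free difference quotients commute with their Laplacian up to the Jacobian $\mathscr J\xi$. Diez \cite{D1} read the inequality $\mathscr J\xi\ge c>0$ as a curvature condition. He proved that an extremal function for the resulting Poincar\'e inequality splits off a free semicircular component. In \cite{D2} he showed that the same condition gives compact resolvent and an embedding $W^*(X)\subset L(\mathbb F_2)$. A related Bakry--\'Emery calculus was developed by Chandra, Gordina and Peev \cite{CGP}.

In these works the underlying space is flat, and the curvature comes from the measure. Diez \cite[Section~4.2]{D1} proposed an intrinsic notion, based on Dabrowski's almost coassociative derivations. For these, $\delta\Delta-\Delta^\otimes\delta$ is a bounded operator composed with $\delta$, and that operator plays the role of the Ricci tensor. He asked for a theory of curvature bounds and rigidity at this level of generality. We take this identity as our definition. It is close in form to the geometric Ricci condition of Brannan, Gao and Junge \cite{BGJ}. Here, however, the bimodule and its Laplacian are prescribed, and the curvature need not be a bimodule map.

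\subsection{Outline of the Results}

Let $\delta$ be a closed real derivation into a multiple of the coarse bimodule, with bounded Ricci curvature and kernel $N$. If $\Ric\ge c>0$, Theorem~\ref{thm:stable} gives
\[
M*\LF=N*L,\qquad L\cong\LF .
\]
Our main result, Theorem~\ref{thm:main}, removes the stabilization when $M$ is a full $\mathrm{II}_1$ factor and $\delta$ is not approximately inner:
\[
M=N*L,\qquad L\cong\LF .
\]
Conversely, every such decomposition comes from such a derivation. Taking $N=\C$ characterizes the free group factor (Corollary~\ref{cor:char}). In the flat case with $n\ge2$, it turns the embedding of \cite{D2} into an isomorphism.

Strict positivity cannot be dropped from Theorem~\ref{thm:stable}, since every $M$ carries a Ricci-flat derivation with scalar kernel. For $\Ric\ge0$ we assume compact resolvent and scalar kernel. We then obtain the stable isomorphism unless there is a line (Theorem~\ref{thm:line}). We do not classify lines.

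Proposition~\ref{prop:LMO} gives the theorems of Lichnerowicz, Myers and Obata in this setting. Section~\ref{sec:sphere} verifies the hypotheses of the main theorem for free spheres in $n\ge26$ coordinates. These coordinates satisfy a relation, so they have no free difference quotients.

The proof has three steps. First, we integrate $\delta$ to a flow of automorphisms of $M*W^*(s)$, where $s$ is a semicircular family. This flow is due to Shlyakhtenko \cite{Sh09,Sh26a}, under analyticity assumptions. We show that bounded curvature is enough.

Second, we run the flow repeatedly with fresh semicircular variables. The part of an element that still depends on the initial copy of $M$ is measured by a positive operator $Q$. It satisfies a quadratic inequality, which in positive curvature forces $Q=0$. Related quantities govern non-explosion in \cite{Dab14,Sh26b}, and contraction of the stochastic flow is the idea behind the embedding in \cite{D2}. Because we work with automorphisms, we obtain a free decomposition. A classical relative is the theorem of \'Emery and Schachermayer \cite{ES} on the filtration of circular Brownian motion.

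Third, we prove that $M\cong M*\LF$. The strategy comes from \cite{OA,Sh26a}: an automorphism close to the identity can carry a high-frequency element of $M$ to a new free generator. Our task is to find such elements in an abstract factor.

\section{Preliminaries}

\subsection{Gradients}

Throughout, $(M,\tau)$ is a tracial von Neumann algebra with separable predual. Free products are tracial and isomorphisms preserve traces. We write $\|\cdot\|$ for Hilbert norms and $\|\cdot\|_\infty$ for operator norms. Fix a countable set $I$ and put
\[
\cH=L^2(M)\otimes\ell^2(I)\otimes L^2(M),\qquad (x\otimes v\otimes y)^\dagger=y^*\otimes\bar v\otimes x^*,
\]
with $M$ acting on the two outer sides.

Let $\cA=M\bar\otimes M^{op}$, with trace also written $\tau$. We view $\zeta\in\cH$ as a row with entries in $L^2(\cA)$, so that $a\zeta b=(a\otimes b)\zeta$. On $\cA$ the map $\dagger$ is antilinear and multiplicative, and it commutes with $*$. A matrix over $\cA$ is \emph{real} if its entries are fixed by $\dagger$. On the algebraic tensor product $M\odot M^{op}$ we write $(a\otimes b)\#y=ayb$.

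\begin{definition}
A \emph{gradient} is the closure $\delta$ of a closable derivation into $\cH$, defined on a weakly dense unital $*$-subalgebra of $M$, such that $\delta(x^*)=\delta(x)^\dagger$.
\end{definition}

We use the following standard facts \cite{DL,CS,Pet}. The space $M_0=M\cap\Dom\delta$ is a $*$-algebra and a core, and $\delta$ is a real derivation on it. With $\Delta=\delta^*\delta$, the maps $P_t=e^{-t\Delta}$ are unital, completely positive and trace preserving. Their fixed points form a von Neumann algebra $N$, the \emph{kernel} of $\delta$, and $\ker\Delta=L^2(N)$. We write $e_N$ for the projection onto this space. On $\cH$ we define $\Delta^\otimes$ by $e^{-t\Delta^\otimes}=P_t^\otimes:=P_t\otimes1\otimes P_t$. The identity of $\ell^2(I)$ will usually be omitted.

We call $\delta$ \emph{approximately inner} if for every finite $F\subset M_0$ and $\eps>0$ there is $\zeta\in\cH$ with $\|\delta x-(x\zeta-\zeta x)\|<\eps$ for all $x\in F$.

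\begin{remark}\label{rem:rank}
Suppose that $\delta$ is approximately inner, and let $x_1,\dots,x_n\in M_0$. The matrix with rows $\delta x_j$ is a limit of products of the fixed column $(x_j\otimes1-1\otimes x_j)_j$ with rows. Its left support in $M_n(\cA)$ therefore has non-normalized trace at most $1$. In this sense a gradient of dimension greater than one is never approximately inner.
\end{remark}

\subsection{Ricci curvature}

\begin{definition}
A gradient has \emph{bounded Ricci curvature} if there is a bounded operator $\Ric$ on $\cH$ such that, for all $f\in\Dom\Delta^{3/2}$, we have $\delta f\in\Dom\Delta^\otimes$ and
\begin{equation}\label{eq:ric}
\delta\Delta f=\Delta^\otimes\delta f+\Ric\delta f .
\end{equation}
We write $\Ric\ge c$ if $\Re\langle\Ric\delta f,\delta f\rangle\ge c\|\delta f\|^2$ for all $f\in\Dom\delta$.
\end{definition}

If $\Ric\ge c$, pairing \eqref{eq:ric} with $\delta f$ gives the Bochner inequality
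\begin{equation}\label{eq:bochner}
\langle\Delta^\otimes\delta f,\delta f\rangle\le\|\Delta f\|^2-c\|\delta f\|^2 .
\end{equation}

\begin{remark}\label{rem:ex}
Here are three examples.
\begin{enumerate}
\item On $N*W^*(s_i:i\in I)$, with $(s_i)$ a free semicircular family, set $\delta|_N=0$ and $\delta s_i=1\otimes e_i\otimes1$. Then $\Delta$ is the number operator, the kernel is $N$, and $\Ric=1$.
\item For the free difference quotients of a tuple with Lipschitz conjugate variables, $\Ric$ is right multiplication by $\mathscr J\xi$; see \cite[Lemma~19]{Dab14} and \cite[Section~2]{D1}.
\item On any $M$, the gradient $\delta x=i(x\otimes1-1\otimes x)$ has $\Delta=2(1-\tau)$, scalar kernel and $\Ric=0$.
\end{enumerate}
\end{remark}

Until the end of Section~\ref{sec:main}, $\delta$ has bounded Ricci curvature. Unless otherwise stated, $C$ denotes a constant depending only on $\|\Ric\|_\infty$.

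\begin{lemma}\label{lem:comm}
\begin{enumerate}
\item For $\varphi\in C_0[0,\infty)$,
\[
\lim_{K\to\infty}\ \sup_{\|\delta f\|\le1}\|\delta\varphi(\Delta/K)f-\varphi(\Delta^\otimes/K)\delta f\|=0 .
\]
\item Every $\zeta\in\Dom(\Delta^\otimes)^{1/2}$ lies in $\Dom\delta^*$, and $\|\delta^*\zeta\|\le C\|(1+\Delta^\otimes)^{1/2}\zeta\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating $P^\otimes_{t-r}\delta P_rf$ in $r$ gives, for $f\in\Dom\delta$,
\[
P_t^\otimes\delta f-\delta P_tf=\int_0^tP^\otimes_{t-r}\Ric\delta P_rf\,dr .
\]
The right side has norm at most $Ct\|\delta f\|$. This proves (1) for exponentials, and the Stone--Weierstrass theorem gives the general case.

The right side also has norm at most $C\sqrt t\,\|f\|$. Integrating against $(\pi t)^{-1/2}e^{-t}dt$ gives $\|(1+\Delta^\otimes)^{-1/2}\delta f\|\le C\|f\|$, and (2) follows by duality.
\end{proof}

In particular the conjugate variables $\xi_i=\delta^*(1\otimes e_i\otimes1)$ exist. They are self-adjoint because $\delta$ is real. Let $\delta_i$ be the $i$-th entry of $\delta$ and put $T_i=(\tau\otimes\mathrm{id})\delta_i$. For $a,b\in M_0$, the Leibniz rule gives
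\begin{equation}\label{eq:T}
\langle T_ia,b\rangle+\langle a,T_ib\rangle=(\tau\otimes\tau)\delta_i(ab^*)=\langle\xi_ia,b\rangle .
\end{equation}

\subsection{The flow of a gradient}

Let $B$ be generated by a standard free semicircular family $(s_i)_{i\in I}$. We use the Fock space description \cite{Sh99}
\[
L^2(M*B)=\bigoplus_{k\ge0}\cF_k,\qquad \cF_k=L^2(M)\otimes\big(\ell^2(I)\otimes L^2(M)\big)^{\otimes k}.
\]
We call the $k+1$ copies of $L^2(M)$ the \emph{legs} of $\cF_k$. The algebra $M$ acts on the first leg, and $s_i=\ell_i+\ell_i^*$ with $\ell_iv=1\otimes e_i\otimes v$. A vector $\zeta\in\cH=\cF_1$ is the element $\zeta\#s=\sum_i\zeta_i\#s_i$. The algebra $\cP$ generated by $M_0$ and the $s_i$ is spanned by the tensors $a_0\otimes e_{i_1}\otimes a_1\otimes\dots\otimes a_k$ with $a_l\in M_0$.

Let $d:\cF_k\to\cF_{k+1}$ be the sum of the copies of $\delta$ acting on the legs. Let $d^*$ be its formal adjoint, and put $D=d-d^*$.

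\begin{proposition}\label{prop:flow}
The operator $D$ is essentially skew-adjoint on $\cP$. The unitaries $\theta_t=e^{tD}$ restrict to automorphisms of $M*B$ that fix $N$ pointwise. For $f\in\Dom\Delta^{3/2}$ we have $\|d^2f\|\le C\|(1+\Delta)f\|$ and
\begin{equation}\label{eq:taylor}
\Big\|\theta_tf-f-t\,\delta f-\frac{t^2}2(d^2f-\Delta f)\Big\|\le C|t|^3\|(1+\Delta)^{3/2}f\| .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: skew-adjointness.} Let $\Lambda$ be the sum of the copies of $1+\Delta$ on the legs, so that $\Lambda\ge k+1$ on $\cF_k$. Let $d'$ be defined like $d$, with $(1-\Ric)\delta$ in place of $\delta$. By Lemma~\ref{lem:comm}(2) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dbound}
\|dv\|+\|d^*v\|+\|d'v\|\le C\sqrt{k+1}\,\|\Lambda^{1/2}v\|,\qquad v\in\cF_k\cap\Dom\Lambda^{1/2}.
\end{equation}
On vectors with bounded $\Lambda$-spectrum, \eqref{eq:ric} gives $\Lambda d=d\Lambda+d'$. For such vectors,
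\[
\|Dv\|\le C\|\Lambda v\|,\qquad|\Re\langle Dv,\Lambda v\rangle|=|\Re\langle d'v,v\rangle|\le C\|\Lambda^{1/2}v\|^2 .
\]
These are the hypotheses of Nelson's commutator theorem \cite[Theorem~X.37]{RS}, so $D$ is essentially skew-adjoint on these vectors. Since $\cP\cap\cF_k$ is a core for $\Lambda^{1/2}$ on $\cF_k$, \eqref{eq:dbound} shows that $D|_\cP$ has the same closure.

\emph{Step 2: the Leibniz rule.} Let $a\in M_0$ and $v\in\cP\cap\cF_k$. Then $d(av)-a\,dv$ is the $\cF_{k+1}$ component of $(\delta a\#s)v$. Apply this to $a^*$ and take adjoints. It follows that $-d^*(av)+a\,d^*v$ is the $\cF_{k-1}$ component. Hence $D(av)=a\,Dv+(Da)v$.

Next, $[d,\ell_i]=0$, and $[d,\ell_i^*]=-T_i$ acting on the first leg. By \eqref{eq:T}, $[D,s_i]=-(T_i+T_i^*)$ is multiplication by $-\xi_i=Ds_i$, as a form on $\cP$. So $D:\cP\to L^2(M*B)$ is a derivation. It commutes with $*$ because it does so on the generators.

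\emph{Step 3: multiplicativity} (compare \cite{BR}). Let $a=a^*\in\cP$. For every polynomial $q$ we have $\tau(q'(a)Da)=\tau(Dq(a))=0$. Hence $\tau(a_-Da)=0$, where $a_-$ is the negative part. The map $a\mapsto a_-$ is $L^2$-continuous, so this holds for all self-adjoint $a$ in the domain of the closure of $D$.

If $a-tDa\ge0$, pairing with $a_-$ gives $a_-=0$. Thus $(1-tD)^{-1}$ preserves positivity for all real $t$, and so does $\theta_t$. The same argument applies to matrix amplifications. So $\theta_t$ and $\theta_{-t}$ are unital, completely positive, trace preserving and mutually inverse. They are therefore automorphisms. They fix $N$ because $D|_N=0$.

\emph{Step 4: the expansion.} Let $v\in\cF_0$ or $v\in\cF_1$ have bounded $\Lambda$-spectrum. Then
\[
\|\Lambda^{1/2}dv\|^2=\langle\Lambda v,d^*dv\rangle+\langle d'v,dv\rangle\le C\|\Lambda v\|\,\|\Lambda^{1/2}dv\| .
\]
So $\|\Lambda^{1/2}dv\|\le C\|\Lambda v\|$, and this extends by closure. Also $\|\Lambda df\|\le C\|\Lambda^{3/2}f\|$. It follows that $\|d^2f\|\le C\|\Lambda f\|$ and $\|\Lambda^{1/2}d^2f\|\le C\|\Lambda^{3/2}f\|$. Since $Df=\delta f$ and $D^2f=d^2f-\Delta f$, \eqref{eq:dbound} gives $\|D^3f\|\le C\|\Lambda^{3/2}f\|$. Taylor's formula now gives \eqref{eq:taylor}.
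\end{proof}

We need one more family of automorphisms. Let $s=(s_j)_{j\in J}$ be a standard semicircular family free from $M$. A real unitary $W\in\cA\bar\otimes B(\ell^2(J))$ gives a bimodule unitary $\zeta\mapsto\zeta W$ commuting with $\dagger$. By second quantization \cite{Sh99}, $\zeta\#s\mapsto(\zeta W)\#s$ extends to an automorphism of $M*W^*(s)$ fixing $M$.

\begin{lemma}\label{lem:gauge}
Let $V,V'$ be real $r\times J$ matrices over $\cA$. Suppose that $VV^*=V'V'^*$ is a projection and that $VV'^*=0$. Then some automorphism of $M*W^*(s)$ fixes $M$ and carries the $r$-tuple $V\#s$ to $V'\#s$.
\end{lemma}

\begin{proof}
The matrix $W=1-(V-V')^*(V-V')$ is a real symmetry, and $VW=V'$.
\end{proof}

\section{A free splitting principle}\label{sec:main}

\subsection{First consequences of positive curvature}

In the flat case the next statements are due to Diez \cite{D1,D2}, who obtains the splitting in (3) inside $M$ itself.

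\begin{proposition}\label{prop:LMO}
Assume $\Ric\ge c>0$.
\begin{enumerate}
\item $\Delta\ge c(1-e_N)$.
\item If $N=\C$ and $I$ is finite, then $\Delta$ has compact resolvent.
\item If $N=\C$, then orthonormal self-adjoint solutions of $\Delta f=cf$ form a free semicircular family. The algebra they generate is freely complemented in $M*B$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:bochner}, $\Delta^2\ge c\Delta$, which is (1).

For (2), suppose that the essential spectrum of $\Delta$ has a minimum $\lambda\ge c$. Choose orthonormal $f_k$ with $\Delta$-spectrum shrinking to $\lambda$. Then $\delta f_k\to0$ weakly. For $\lambda'<\lambda$ the projection $1_{[0,\lambda']}(\Delta^\otimes)$ has finite rank. So \eqref{eq:bochner} gives $\lambda^2\le\lambda^2-c\lambda$ in the limit, which is absurd.

For (3), \eqref{eq:bochner} gives $\Delta^\otimes\delta f=0$, so $\delta f=1\otimes v\otimes1$ with $v$ real. Then $D^2f=-cf$. Hence $\theta_{\pi/(2\sqrt c)}f=c^{-1/2}\sum_iv_is_i$, and both assertions follow.
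\end{proof}

\subsection{The stable splitting}

\begin{lemma}\label{lem:Q}
There is an operator $Q$ on $L^2(M)$ with $0\le Q\le1-e_N$ and the following properties.
\begin{enumerate}
\item For $f\in\Dom\Delta^{3/2}$,
\begin{equation}\label{eq:kpp}
\Re\langle Q\Delta f,f\rangle\le\big\langle(Q\otimes1+1\otimes Q-Q\otimes Q)\delta f,\delta f\big\rangle .
\end{equation}
\item If $Q=0$, then $M*\LF=N*L$ for a subalgebra $L\cong\LF$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $t>0$ and free copies $B_1,B_2,\dots$ of $B$. Let $\theta^{(j)}$ act as $\theta_t$ on $M*B_j$ and trivially on the other copies. Put $\Theta_m=\theta^{(1)}\cdots\theta^{(m)}$. Let $E_m$ be the conditional expectation onto $N*B_1*\dots*B_m$. Define positive contractions $G_m$ on $L^2(M)$ by
\[
\langle G_mf,f\rangle=\|E_m\Theta_mf\|^2 .
\]

Let $V_kf$ be the $\cF_k$ component of $\theta_tf$. View $L^2(M*B_1*\dots*B_{m+1})$ as the Fock space of $B_{m+1}$ over $M*B_1*\dots*B_m$. There $E_{m+1}\Theta_m$ acts on each leg as $E_m\Theta_m$. Therefore
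\[
G_{m+1}=\sum_{k\ge0}V_k^*\,G_m^{\otimes(k+1)}\,V_k .
\]
Each $G_m$ is the identity on $L^2(N)$, so $G_1\ge e_N=G_0$. By induction $G_m$ increases to a limit $G^t$, and
\[
G^t\ge V_0^*G^tV_0+V_1^*(G^t\otimes G^t)V_1 .
\]

Let $G$ be a weak limit of $G^t$ along a sequence $t\to0$. Along this sequence $G^t\otimes G^t\to G\otimes G$ weakly. By \eqref{eq:taylor}, $V_0f=f-\frac{t^2}2\Delta f+O(t^3)$ and $V_1f=t\,\delta f+O(t^3)$. Dividing the last inequality by $t^2$, we get
\[
\Re\langle G\Delta f,f\rangle\ge\langle(G\otimes G)\delta f,\delta f\rangle .
\]
This is \eqref{eq:kpp} for $Q=1-G$.

Now suppose $Q=0$. Choosing $t$ and then $m$, and adding unused generators if necessary, we obtain the following property.
\begin{itemize}
\item[(S)] For every finite $F\subset M$ and $\eps>0$, some automorphism $\Theta$ of $M*\LF$ fixes $N$ and maps each element of $F$ to within $\eps$ of $N*\LF$.
\end{itemize}
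Write $M*\LF=M*A_1*A_2*\cdots$ with $A_j\cong\LF$. Choose increasing finite sets $\Omega_j\subset M*A_1*\dots*A_j$ whose union is $L^2$-dense. Starting from $M^{(0)}=M$, we construct decompositions
\[
M*A_1*\dots*A_j=M^{(j)}*L_1*\dots*L_j ,
\]
where $L_j\cong\LF$ and $M^{(j)}$ is isomorphic to $M$ by a map fixing $N$.

Given stage $j$, approximate $\Omega_j$ by polynomials in a finite set $F\subset M^{(j)}$ and elements of $L_1,\dots,L_j$. Apply (S) to $M^{(j)}*A_{j+1}$. Put $M^{(j+1)}=\Theta^{-1}(M^{(j)})$ and $L_{j+1}=\Theta^{-1}(A_{j+1})$. The elements of $F$ are close to their conditional expectations onto $N*L_{j+1}$, which have no larger operator norm. For small $\eps$, the set $\Omega_j$ therefore lies within $2^{-j}$ of $N*L_1*\dots*L_{j+1}$. So the free subalgebras $N,L_1,L_2,\dots$ generate $M*\LF$.
\end{proof}

\begin{theorem}[Stable splitting]\label{thm:stable}
Let $\delta$ be a gradient on $M$ with kernel $N$ and bounded Ricci curvature $\Ric\ge c>0$. Then $M*\LF=N*L$ for a subalgebra $L\cong\LF$.
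\end{theorem}

\begin{proof}
By Proposition~\ref{prop:LMO}(1), $Q\le\Delta/c$. Let $a\ge0$ be the least constant with $Q\le a\Delta$ as forms. Then $Q\otimes1+1\otimes Q\le a\Delta^\otimes$. Let $f\in\Dom\delta$ be orthogonal to $L^2(N)$, and put $f_r=P_rf$. By \eqref{eq:kpp} and \eqref{eq:bochner},
\begin{equation}\label{eq:chain}
\begin{aligned}
\langle Qf,f\rangle&=2\int_0^\infty\Re\langle Q\Delta f_r,f_r\rangle\,dr\le2a\int_0^\infty\langle\Delta^\otimes\delta f_r,\delta f_r\rangle\,dr\\
&\le2a\int_0^\infty\big(\|\Delta f_r\|^2-c\|\delta f_r\|^2\big)\,dr=a\|\delta f\|^2-ac\|f\|^2 .
\end{aligned}
\end{equation}
Since $Q\le1$, this gives $(1+ac)Q\le a\Delta$. By minimality $a=0$. Hence $Q=0$, and Lemma~\ref{lem:Q}(2) applies.
\end{proof}

At zero curvature the same argument becomes a maximum principle. By a \emph{line} we mean a non-zero subspace $W\subset\ker(\Delta-\lambda)$, with $\lambda>0$, such that
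\[
\delta W\subset W\otimes\ell^2(I)\otimes1+1\otimes\ell^2(I)\otimes W .
\]
Thus the gradient is linear on $W$, as it is in Remark~\ref{rem:ex}(3).

\begin{theorem}\label{thm:line}
Let $\delta$ have bounded Ricci curvature $\Ric\ge0$ and scalar kernel, and let $\Delta$ have compact resolvent. If $\delta$ has no line, then $M*\LF\cong\LF$.
\end{theorem}

\begin{proof}
Suppose $Q\ne0$. Since $\Delta$ has a spectral gap, there is a least $a>0$ with $Q\le a\Delta$. By compactness, the null space of the form $a\Delta-Q$ is $\C1\oplus E$, where $E\perp1$ is non-zero and finite-dimensional.

For $f\in E$, equality holds throughout \eqref{eq:chain} with $c=0$, and hence in the integrands for each $r>0$. Integrating over $[r,\infty)$ shows that $P_rE\subset E$. So $P_rE=E$ and $\Delta E\subset E$. For every $f\in E$ the equalities now give
\[
\delta f\in(\C1\oplus E)\otimes\ell^2(I)\otimes(\C1\oplus E),\quad(Q\otimes Q)\delta f=0,\quad\langle\Delta^\otimes\delta f,\delta f\rangle=\|\Delta f\|^2 .
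\]
The operator $Q$ kills $1$ and is injective on $E$. So $\delta f$ has no component in $E\otimes\ell^2(I)\otimes E$.

Let $\lambda$ be the top eigenvalue of $\Delta|_E$, with eigenspace $W$. On the remaining components $\Delta^\otimes\le\lambda$. For $f\in W$ the third equality therefore forces $\Delta^\otimes\delta f=\lambda\,\delta f$. Thus $W$ is a line. If there is no line, then $Q=0$ and Lemma~\ref{lem:Q}(2) applies.
\end{proof}

\subsection{Removing the stabilization}

In this subsection $M$ is a full $\mathrm{II}_1$ factor and $\delta$ is not approximately inner. The sign of the curvature plays no role.

Random vectors below take finitely many values, and $\|Z\|_\E=(\E\|Z\|^2)^{1/2}$. Call a sequence of random rows $Z_K\in\cH$ \emph{tight} if the following holds. For every $\eta>0$ there is $R$ such that, for large $K$, $Z_K$ is within $\eta$ in $\|\cdot\|_\E$ of a random row of operator norm at most $R$.

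The first lemma uses the harmonic decomposition of a cocycle along a random walk; compare \cite{EO}.

\begin{lemma}\label{lem:words}
There are random unitaries $w_K\in M_0$ with the following properties.
\begin{enumerate}
\item The sequence $K^{-1/2}\delta w_K$ is tight.
\item The probability measures $\rho_K$ defined by $\int\varphi\,d\rho_K=\E\langle\varphi(\Delta/K)w_K,w_K\rangle$ have a weak limit point $\rho$ with positive mean.
\end{enumerate}
\end{lemma}

\begin{proof}
If $a=a^*\in M_0$ and $\|a\|_\infty<1$, the series for $\sqrt{1-a^2}$ converges in the graph norm. So $M_0$ is spanned by its unitaries. Choose a finitely supported symmetric probability $\mu$ on them, with $\mu(1)\ge\frac12$, such that $\delta$ is not approximately inner on its support.

Put $\pi(u)\zeta=u\zeta u^*$ and $z(u)=\delta(u)u^*$. In $L^2(\mu;\cH)$ write $z=h+b$, where $b$ is the projection of $z$ onto the closure of the coboundaries $u\mapsto\pi(u)\zeta-\zeta$. Then $h\ne0$. The relation
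\begin{equation}\label{eq:anti}
g(u^*)=-\pi(u^*)g(u)
\end{equation}
holds for $z$ and for coboundaries, hence for $b$ and $h$. Since $h$ is orthogonal to the coboundaries, it follows that $\int h\,d\mu=0$.

Let $u_1,u_2,\dots$ be independent with law $\mu$, and put
\[
w_K=u_1\cdots u_K,\qquad S_K(g)=\sum_{j\le K}\pi(w_{j-1})g(u_j).
\]
Then $\delta w_K=S_K(z)w_K$. If $g$ has mean zero, $S_K(g)$ is a martingale and $\|S_K(g)\|_\E^2=K\|g\|^2$.

If $g$ satisfies \eqref{eq:anti} and has mean $\bar g$, the summands $j<l$ have expected inner product $-\langle\bar g,A^{l-j-1}\bar g\rangle$, where $A=\int\pi\,d\mu\ge0$. So $\|S_K(g)\|_\E^2\le K\|g\|^2$. For a coboundary the sum telescopes. Hence $\|S_K(b)\|_\E=o(\sqrt K)$, and
\[
\int t\,d\rho_K(t)=K^{-1}\|\delta w_K\|_\E^2\longrightarrow\|h\|^2 .
\]

Approximate $h$ by a mean-zero function $h'$ whose values are finite sums of tensors $a\otimes e_i\otimes a'$ with $a,a'\in M_0$. The non-commutative Burkholder--Gundy inequality \cite{PX} bounds the $L^4$ norm of a martingale by a constant times the $\ell^2$ sum of the $L^4$ norms of its differences. So $K^{-1/2}S_K(h')$ is bounded in $L^4$. Truncating singular values proves (1).

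Let $\Delta_1$ be $\Delta$ acting on the first leg of $\cH$. By orthogonality of martingale differences and the Leibniz rule,
\[
\|\Delta_1^{1/2}S_K(h')\|_\E^2\le C_{h'}\sum_{j<K}\big(1+\|\delta w_j\|_\E^2\big)=O(K^2).
\]
Since $\Delta_1$ commutes with the right action of $M$, we get
\[
\lim_{r\to0}\limsup_{K\to\infty}K^{-1/2}\|(1-e^{-r\Delta_1/K})\delta w_K\|_\E=0 .
\]
The unitaries $w_K$ and $w_K^*$ have the same law. Applying $\dagger$ therefore gives the same statement for the second leg, and hence for $\Delta^\otimes$. By Lemma~\ref{lem:comm}(1),
\[
\lim_{r\to0}\limsup_{K\to\infty}\int t(1-e^{-rt})^2\,d\rho_K(t)=0 .
\]
So the first moments of the $\rho_K$ are uniformly integrable, and every limit point has mean $\|h\|^2>0$.
\end{proof}

Next we produce approximate eigenfunctions whose gradients are nearly multiples of partial isometries.

\begin{lemma}\label{lem:eigen}
Let $0<\eps<1$. There are projections $q_1,\dots,q_k\in M$ with sum $1$ and the following property. Let $\cQ\subset\cA$ consist of the projections $q_i\otimes q_i$ and $q_i\otimes q_j+q_j\otimes q_i$, $i<j$. For each $p\in\cQ$ and for arbitrarily large $\lambda$, there are a self-adjoint $x\in L^2(M)$ with $\Delta$-spectrum in $[(1-\eps)\lambda,(1+\eps)\lambda]$ and a bounded real row $U=pU$ such that
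\[
\|\lambda^{-1/2}\delta x-U\|\le\eps\|p\|,\qquad\|UU^*-p\|\le\eps\|p\| .
\]
Here $\|p\|=\tau(p)^{1/2}$.
\end{lemma}

\begin{proof}
\emph{Step 1: localization.} Pass to a subsequence with $\rho_K\to\rho$, and pick $t_0>0$ in the support of $\rho$. Choose a real continuous $\varphi$, supported in $[(1-\eps)t_0,(1+\eps)t_0]$, with $\int t\varphi^2\,d\rho=t_0$. Put
\[
\lambda=t_0K,\qquad Z_K=\lambda^{-1/2}\varphi(\Delta^\otimes/K)\delta w_K .
\]
By Lemma~\ref{lem:comm}(1), $\|Z_K\|_\E\to1$. The sequence $Z_K$ is tight, because $\varphi$ is a uniform limit of combinations of exponentials and $P_t^\otimes$ is completely contractive. We claim that for $T\in M\odot M^{op}$,
\begin{equation}\label{eq:claim}
\big\|\lambda^{-1/2}\delta\varphi(\Delta/K)(T\#w_K)-TZ_K\big\|_\E\longrightarrow0 .
\end{equation}

Suppose first that $T\in M_0\odot M_0^{op}$. Then $\delta(T\#w_K)=T\delta w_K+O(1)$. By Lemma~\ref{lem:comm}(1), it remains to commute $T$ with $\varphi(\Delta^\otimes/K)$ on a tight sequence. For this it suffices to treat exponentials and uniformly bounded rows $Z$. Stinespring's theorem gives
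\[
\|P_t^\otimes(TZ)-P_t^\otimes(T)P_t^\otimes(Z)\|\le\|Z\|_\infty\big(\|T\|^2-\|P_t^\otimes T\|^2\big)^{1/2},
\]
and $P_t^\otimes T\to T$ in $L^2$ as $t\to0$. This proves \eqref{eq:claim} for such $T$. The general case follows from Kaplansky's density theorem, because $\lambda^{-1/2}\delta\varphi(\Delta/K)$ is uniformly bounded, $w_K$ is unitary and $Z_K$ is tight.

\emph{Step 2: averaging.} Put $\eta=\eps/3$. There is $R$ such that, for large $K$, $Z_K$ is within $\eta$ of a random row $Z$ with $\|Z\|_\infty\le R$ and $\|Z\|_\E=1$. Choose $k\ge R^2/\eta$ and a unital subalgebra $M_k(\C)\subset M$. Let the $q_i$ be its diagonal matrix units. Then $1/k\le\|p\|\le\sqrt2/k$ for $p\in\cQ$.

Since $M$ is full, conjugation by some finite set of unitaries has spectral gap on $L^2(M)\ominus\C1$ \cite[Theorem~2.1]{Con}. Taking a long lazy symmetric random walk, we find a symmetric random unitary $a$ such that $\E\operatorname{Ad}a$ has norm at most $\eta/(kR^2)$ on this space. Let $a'$ be a copy of $a$. Let $g,g'$ be uniform in a finite irreducible subgroup of $U(k)$. Take these four variables independent of each other and of $(w_K,Z)$, and put $v=(g\otimes g')(a\otimes a')$. Then
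\[
\E\,v^*pv=\tau(p)1,\qquad\|\E\,vTv^*-\tau(T)1\|\le\frac{\eta}{kR^2}\|T\|\quad(T\in\cA).
\]
Put $Y=\varphi(\Delta/K)((pv)\#w_K)$ and $\Xi=pvZ$. Note that $\E\,\Xi^*\Xi=\tau(p)\,\E Z^*Z$ and $\|Z^*Z\|=\|ZZ^*\|\le R^2$, where matrices carry the non-normalized trace. Using \eqref{eq:claim}, we get for large $K$
\begin{equation}\label{eq:three}
\|\lambda^{-1/2}\delta Y-\Xi\|_\E^2\le2\eta^2\|p\|^2,\quad\|\E\,\Xi\Xi^*-p\|\le\eta\|p\|,\quad\|\E\,\Xi^*\Xi\|^2\le2\eta^2\|p\|^2 .
\end{equation}

\emph{Step 3: random signs.} Let $\omega$ be independent and uniform in $\{1,i\}$. Replace $Y$ by $(\omega Y+\bar\omega Y^*)/\sqrt2$ and $\Xi$ by $(\omega\Xi+\bar\omega\Xi^\dagger)/\sqrt2$. Since $\E\omega^2=0$ and $p^\dagger=p$, the estimates \eqref{eq:three} persist.

Let $(Y_l,\Xi_l)$ be the values of $(Y,\Xi)$, with probabilities $m_l$. With independent signs $\epsilon_l$, put
\[
x=\sum_l\epsilon_l\sqrt{m_l}\,Y_l,\qquad U=\sum_l\epsilon_l\sqrt{m_l}\,\Xi_l .
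\]
The mean of $UU^*$ is $\E\,\Xi\Xi^*$. Its variance is at most
\[
2\sum_{l,l'}m_lm_{l'}\|\Xi_l\Xi_{l'}^*\|^2=2\|\E\,\Xi^*\Xi\|^2 .
\]
So the mean of $\|\lambda^{-1/2}\delta x-U\|^2+\|UU^*-p\|^2$ is at most $7\eta^2\|p\|^2$. Some choice of signs has the required properties.
\end{proof}

\begin{lemma}\label{lem:capture}
For every $\eps>0$ there is a family $\cQ$ of the above form with the following property. Let $p\in\cQ$ and let $F\subset M$ be finite. Then there are $x\in M$, a member $\sigma$ of a generating free semicircular family of $\LF$, and an automorphism $\Theta$ of $M*\LF$ fixing $N$, such that
\[
\|\Theta x-p\#\sigma\|<\eps\|p\| .
\]
Moreover $\Theta$ can be taken arbitrarily close to the identity on $F$.
\end{lemma}

\begin{proof}
It suffices to find $x$ in $L^2(M)$. Let $0<\eta\le\frac12$, and apply Lemma~\ref{lem:eigen} with $\eta^2$ in place of $\eps$ and with $\lambda\ge1$. Then $\|x\|\le C\|p\|$. Add one coordinate and form the real row
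\[
V=\Big(\psi(UU^*)U,\ (p-UU^*)_+^{1/2}\Big),\qquad\psi(t)=\min(1,t^{-1/2}).
\]
It satisfies $VV^*=p$ and $\|V-(U,0)\|\le C\eta\|p\|$.

Enlarge $B$ to $B'$ by two semicircular generators: one for the new coordinate, and another called $\sigma_0$. Lemma~\ref{lem:gauge} gives an automorphism $\gamma$ of $M*B'$ that fixes $M$ and sends $V\#s$ to $p\#\sigma_0$. Put $t=\eta/\sqrt\lambda$, $\alpha=\gamma\theta_t$ and $\kappa=1-\eta^2/2$. By \eqref{eq:taylor},
\[
\alpha x=\kappa x+\eta\,p\#\sigma_0+y+z,\qquad\|y\|\le C\eta^3\|p\|,\quad\|z\|\le C\eta^2\|p\| ,
\]
where $y\in L^2(M)$ and $z\perp L^2(M)$.

Choose $m$ with $\kappa^m\le\eta$. Take free copies $B'_1,\dots,B'_m$ of $B'$, with corresponding $\alpha_j,\sigma_j,z_j$. Put $\Theta_j=\alpha_1\cdots\alpha_j$. By induction,
\[
\Theta_mx=\kappa^mx+\sum_{j=1}^m\kappa^{m-j}\,\Theta_{j-1}\big(\eta\,p\#\sigma_j+y+z_j\big).
\]
The terms containing $y$ contribute at most $\|y\|/(1-\kappa)\le C\eta\|p\|$. The vector $\Theta_{j-1}z_j$ lies in
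\[
L^2(M*B'_1*\dots*B'_j)\ominus L^2(M*B'_1*\dots*B'_{j-1}).
\]
These spaces are mutually orthogonal. So the terms containing the $z_j$ contribute at most $\|z\|(1-\kappa^2)^{-1/2}\le C\eta\|p\|$.

Now let $\lambda\to\infty$ with $\eta$ and $m$ fixed. For $a\in M$ we have $\|\Theta_ja-a\|\le m\|\theta_ta-a\|\to0$. In particular $\Theta_{j-1}(p\#\sigma_j)-p\#\sigma_j\to0$. The element $\eta\sum_j\kappa^{m-j}\sigma_j$ has variance $1+O(\eta^2)$. Its normalization $\sigma$ belongs to a generating semicircular family, by an orthogonal change of generators. Thus $\|\Theta_mx-p\#\sigma\|\le C\eta\|p\|$ for large $\lambda$. It remains to take $\eta$ small and to add unused generators if necessary.
\end{proof}

\begin{proposition}\label{prop:absorb}
Let $M$ be a full $\mathrm{II}_1$ factor. Suppose that $\delta$ has bounded Ricci curvature and is not approximately inner. Then there is an isomorphism $M\to M*\LF$ fixing $N$ pointwise.
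\end{proposition}

\begin{proof}
By the Baire category criterion \cite[Proposition~1.1]{Sh26a}, it suffices to prove the following. Given a finite $F\subset M$, an element $z\in M*\LF$ and a tolerance, there is an automorphism $\beta$ of $M*\LF$ fixing $N$, such that $\beta$ is close to the identity on $F$ and $z$ is close to $\beta(M)$.

Approximate $z$ by a polynomial in elements of $M$, which we add to $F$, and in semicircular generators $S_1,\dots,S_r$. The conditional expectation onto $\beta(M)$ does not increase operator norms. So it suffices to make each $S_j$ close to $\beta(M)$.

Fix $\eps>0$ and take $\cQ$ from Lemma~\ref{lem:capture}. Order the pairs $(j,p)$ with $j\le r$ and $p\in\cQ$. Reserve for each pair its own infinite set of generators, disjoint from $S_1,\dots,S_r$. Apply the lemma successively to obtain $\Theta_{j,p}$, $x_{j,p}$ and $\sigma_{j,p}$. Take each $\Theta_{j,p}$ very close to the identity on $F$, on the $q_i$, and on the elements $x$ already chosen.

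Let $\Theta$ be the product of these automorphisms, with earlier ones on the left. Later factors almost fix $x_{j,p}$, and earlier factors almost fix $p\#\sigma_{j,p}$. So we may arrange that
\[
\|\Theta x_{j,p}-p\#\sigma_{j,p}\|\le2\eps\|p\| .
\]
Put $X_j=\sum_pp\#x_{j,p}\in M$ and $S'_j=\sum_pp\#\sigma_{j,p}$. The maps $y\mapsto(\Theta\otimes\Theta)(p)\#y$ are mutually orthogonal projections on $L^2$, and $\sum_p\|p\|^2=1$. Since $\Theta$ almost fixes the $q_i$, we get $\|\Theta X_j-S'_j\|\le3\eps$.

Because $\sum_pp=1$, Lemma~\ref{lem:gauge} gives an automorphism $\gamma$ fixing $M$ with $\gamma S'_j=S_j$ for all $j$. Take $\beta=\gamma\Theta$.
\end{proof}

\subsection{The main theorem}

\begin{theorem}[Free splitting theorem]\label{thm:main}
Let $M$ be a full $\mathrm{II}_1$ factor with separable predual, and let $N\subset M$ be a von Neumann subalgebra. The following are equivalent.
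\begin{enumerate}
\item $N$ is the kernel of a gradient that is not approximately inner and has bounded Ricci curvature $\Ric\ge c>0$.
\item $M=N*L$ for a subalgebra $L\cong\LF$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (1). Theorem~\ref{thm:stable} gives $M*\LF=N*L'$ with $L'\cong\LF$. Pulling this decomposition back by the isomorphism of Proposition~\ref{prop:absorb} gives (2). For the converse, use the gradient of Remark~\ref{rem:ex}(1). It is not approximately inner by Remark~\ref{rem:rank}.
\end{proof}

\begin{corollary}\label{cor:char}
A non-amenable $\mathrm{II}_1$ factor with separable predual is isomorphic to $\LF$ if and only if it carries a gradient that has scalar kernel, is not approximately inner, and has bounded Ricci curvature $\Ric\ge c>0$.
\end{corollary}

\begin{proof}
If such a gradient exists, the factor embeds in $\LF$ by Theorem~\ref{thm:stable}. A non-amenable subfactor of a free group factor is full \cite{Oz}. Both implications now follow from Theorem~\ref{thm:main}.
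\end{proof}

\begin{remark}
Let $n\ge2$, and let $X=(X_1,\dots,X_n)$ have Lipschitz conjugate variables with $\mathscr J\xi\ge c>0$, as in \cite{D1,D2}. Then $W^*(X)$ is a full factor and the free difference quotients have scalar kernel \cite{Dab10}. By Remarks~\ref{rem:rank} and~\ref{rem:ex}(2), Theorem~\ref{thm:main} gives $W^*(X)\cong\LF$.
\end{remark}

\section{A curved example}\label{sec:sphere}

Let $x_1,\dots,x_n$ be the first row of the fundamental matrix of the quantum group $O_n^+$. These elements are self-adjoint, and $\sum_ix_i^2=1$. With the Haar trace, $M=W^*(x_1,\dots,x_n)$ is the algebra of the free sphere of Banica and Goswami \cite{BG}.

We use the following facts \cite{Ban,BG,DFW}. The irreducible representations $H_k$ of $O_n^+$ satisfy $H_1=\C^n$ and $H_1\otimes H_k\cong H_{k-1}\oplus H_{k+1}$. Their dimensions therefore satisfy $d_{k+1}\ge(n-1)d_k$. The action on the sphere gives $L^2(M)=\bigoplus_kH_k$. Here $H_k$ is the image under evaluation of the top component of $(\C^n)^{\otimes k}$, which consists of the tensors killed by all contractions of adjacent indices.

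Assume $n\ge26$ and put $u=1/(n-1)\le1/25$. Split left and right multiplication by $x_j$ into degree-raising and degree-lowering parts, $L_j=L_j^++L_j^-$ and $R_j=R_j^++R_j^-$. By Schur's lemma, $\sum_jL_j^+L_j^-$ is a scalar $u_k$ on $H_k$. The relation gives $\sum_jL_j^-L_j^+=1-u_k$ there. Taking traces gives $u_{k+1}d_{k+1}=(1-u_k)d_k$, so $u_k\le u$. The same holds for the $R_j$. In particular $\|\sum_jR_j\otimes L_j\|_\infty\le2\sqrt u$.

Let $\partial$ be the free difference quotient on formal polynomials, followed by evaluation. The normal to the sphere is the row
\[
\nu=\partial\Big(\sum_ix_i^2\Big)=(x_i\otimes1+1\otimes x_i)_i .
\]
By the last estimate, $2-4\sqrt u\le\nu\nu^*\le2+4\sqrt u$. So $\Pi=\nu^*(\nu\nu^*)^{-1}\nu$ is a real projection of trace $1$ in $M_n(\cA)$. The \emph{tangential gradient} $\delta f=\partial f\,(1-\Pi)$ is a well-defined real derivation on polynomials in the $x_i$.

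\begin{proposition}\label{prop:sphere}
For $n\ge26$ the tangential gradient is closable. Its closure has scalar kernel, is not approximately inner, and has bounded Ricci curvature $\Ric\ge2$. Moreover $M$ is a full $\mathrm{II}_1$ factor, so $M\cong\LF$.
\end{proposition}

\begin{proof}
\emph{Step 1: eigenvalues.} The map $\mathbf v:g\mapsto g\nu$ from $L^2(M)\otimes L^2(M)$ to $\cH$ is an intertwiner, and hence so is $\delta$. The spaces $\delta H_k$ lie in distinct isotypic components. So $\delta$ is closable, and $\Delta$ is a scalar $\lambda_k$ on $H_k$.

By the fusion rules, $T_j=\alpha_kL_j^-+\beta_kL_j^+$ on $H_k$, with $\beta_0=0$, and $\xi_j$ is a fixed multiple of $x_j$. Since $1-\Pi$ has trace $n-1$, we have $\xi_j=(n-1)x_j$. So \eqref{eq:T} gives $\bar\alpha_{k+1}+\beta_k=n-1$. For $f\in H_k$ and $g\in H_{k+1}$, the Leibniz rule gives
\[
(\lambda_{k+1}-\lambda_k)\langle x_jf,g\rangle=\langle\delta(x_j)f,\delta g\rangle-\langle\delta f,\delta(x_j)g\rangle=\langle f,T_jg\rangle-\langle T_jf,g\rangle .
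\]
Thus $\lambda_{k+1}-\lambda_k=n-1-2\beta_k$, and $\beta_k$ is real.

The commutator $[T_j,R_i]$ is the Hilbert--Schmidt operator with kernel $(1-\Pi)_{ij}$. Its block from $H_k$ to $H_{k+2}$ is $(\beta_{k+1}-\beta_k)L_j^+R_i^+$, and only $\Pi$ contributes to this block. Summing squared Hilbert--Schmidt norms over $i,j$ gives
\[
|\beta_{k+1}-\beta_k|^2\,d_k(1-u)^2\le1,\qquad\text{so}\qquad|\beta_{k+1}-\beta_k|\le\tfrac{25}{24}\,5^{-k}.
\]
Therefore $|\beta_k|\le1.31$, and
\begin{equation}\label{eq:affine}
|\lambda_k-\omega k|\le3.3,\qquad\text{where}\quad\omega=n-1-2\lim_k\beta_k\ge22 .
\end{equation}
In particular the kernel is $\C$.

\emph{Step 2: curvature.} Let $\mathbf n$ be the sum of the degrees of the two legs. Write $\mathbf v=\mathbf v_++\mathbf v_-$ according to the change of degree. Then $\|\mathbf v_-\|_\infty\le2\sqrt u$.

Represent $f\in H_k$ by a tensor in the top component, and put $\zeta=\partial f$. Splitting such a tensor at any place gives tensors in top components. Hence $\zeta$ has degree $k-1$ and $\mathbf v^*\zeta$ has degree $k$, so $\mathbf v^*\zeta=\mathbf v_-^*\zeta$. We have $\delta f=\zeta-z$, where $z=\mathbf vg$ and $g=(\mathbf v^*\mathbf v)^{-1}\mathbf v^*\zeta$. With $\varrho=2\sqrt u\,(2-4\sqrt u)^{-1/2}\le0.366$,
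\[
\|z\|\le\varrho\|\zeta\|,\qquad\|\mathbf v_-g\|\le\varrho\|z\|,\qquad\|\delta f\|^2\ge(1-\varrho^2)\|\zeta\|^2 .
\]

The commutator $[\mathbf n,\mathbf v]=\mathbf v_+-\mathbf v_-$ is bounded. So the commutator of $\mathbf n$ with the projection $\mathbf v(\mathbf v^*\mathbf v)^{-1}\mathbf v^*$ is bounded too. It follows that $\|(\mathbf n-k+1)\delta f\|=O(\|\delta f\|)$, uniformly in $k$.

Next, $(\mathbf n-k+1)z=\mathbf v(\mathbf n-k)g+2\mathbf v_+g$, and $\mathbf v^*z=\mathbf v^*\zeta$ has degree $k$. Therefore
\[
\langle(\mathbf n-k+1)\delta f,\delta f\rangle=2\langle z-\mathbf v_-g,z\rangle\le\frac{2\varrho^2}{1-\varrho}\|\delta f\|^2\le0.43\,\|\delta f\|^2 .
\]
Define $\Ric\delta f=(\lambda_k-\Delta^\otimes)\delta f$. By \eqref{eq:affine}, this map is bounded uniformly in $k$, and
\[
\langle\Ric\delta f,\delta f\rangle\ge(0.57\,\omega-9.9)\|\delta f\|^2\ge2\|\delta f\|^2 .
\]
It preserves isotypic components. So it extends to a bounded operator on $\cH$, which we take to vanish on the orthogonal complement of the range of $\delta$. By closure, \eqref{eq:ric} holds and $\Ric\ge2$.

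\emph{Step 3: the remaining hypotheses.} The matrix with rows $\delta x_i$ is $1-\Pi$. By Remark~\ref{rem:rank}, $\delta$ is not approximately inner.

On $L^2(M)\ominus\C1$, the operator $\sum_j[T_j,R_j]$ has norm at most $\|\sum_j\Pi_{jj}\|_\infty\le7/3$. Let $\beta$ act as $\beta_k$ on $H_k$. Then $T_j=(n-1)L_j^-+L_j^+\beta-\beta L_j^-$. Hence $\sum_j[L_j^-,R_j]$ has norm at most $(7/3+4\cdot1.31)/25<0.31$ on that space. There
\[
\sum_jL_jR_j=\sum_jL_j^+R_j+\sum_jR_jL_j^-+\sum_j[L_j^-,R_j]
\]
has norm at most $2\sqrt u+0.31\le0.71$. So $\sum_j\|[x_j,y]\|^2\ge\frac12\|y-\tau(y)\|^2$ for all $y\in M$, and $M$ is a full $\mathrm{II}_1$ factor. Theorem~\ref{thm:main} applies.
\end{proof}

We have not tried to optimize the bound $26$.

\section{Open questions}

\subsection{Lines}

A line does not rule out freeness. For instance, $L(\mathbb Z)$ with $\delta u=i\,u\otimes1$ on the generator $u$ has a line. Can the hypothesis on lines be removed from Theorem~\ref{thm:line}? Without compactness of the resolvent every algebra occurs, by Remark~\ref{rem:ex}(3). In that case one may hope for a soul theorem, which would describe $M$ in terms of $\LF$ and of subalgebras on which $\delta$ is inner.

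\subsection{Compactness without positivity}

Suppose that $\delta$ has bounded Ricci curvature and scalar kernel, and that $\Delta$ has compact resolvent. Is $M*\LF\cong\LF$? Our argument does not even show that $M$ is Connes embeddable. It would also be interesting to know whether \eqref{eq:bochner} alone, with no upper bound on the curvature, suffices for Theorem~\ref{thm:stable}.

\end{document}
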